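\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}

\newcommand\R{\mathbb{R}}
\newcommand\PP{\mathcal{P}}
\newcommand\KK{\mathcal{K}}
\newcommand\JJ{\mathcal{J}}
\newcommand\norm[1]{\lVert #1\rVert}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dom}{dom}

\title{Frank--Wolfe type existence theorems for\\ set optimization problems over polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We consider set optimization problems with a polyhedral convex ordering cone whose objective values are finite unions of polynomial images of slices of convex polyhedra. No compactness or coercivity is assumed. We prove that a feasible and bounded problem has a solution if each of the polynomial maps has degree at most three or is convex with respect to the cone. This contains both the Frank--Wolfe theorem and the existence theorem for bounded polyhedral convex set optimization problems. The statement can fail for degree four and for non-polyhedral cones. For unbounded problems we give a sufficient condition and two characterizations. A feasible problem given by one convex polynomial map, with each value bounded with respect to the cone, has a solution if and only if finitely many homogeneous linear programs are bounded. If the graph is a finite union of convex polyhedra, then solutions exist under all consistent additional linear constraints if and only if they exist on every ray in the domain.
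\end{abstract}

\section{Introduction}

Let $P_1,\dots,P_m \subseteq \R^n\times\R^{n'}$ be polyhedra and let $f_1,\dots,f_m:\R^n\times\R^{n'}\to\R^q$ be polynomial maps. Throughout, a \emph{polyhedron} is closed and convex, and $[m]:=\{1,\dots,m\}$. These data define a set-valued mapping $F:\R^n\rightrightarrows\R^q$ by
\begin{equation}\label{eq:F}
 F(x):=\bigcup_{j\in[m]}F_j(x),\qquad F_j(x):=\{f_j(x,z)\mid (x,z)\in P_j\}.
\end{equation}
We call $F_1,\dots,F_m$ the \emph{pieces} of $F$. The \emph{degree} of $F_j$ is the degree of $f_j$. One may think of $x$ as a decision to be taken now, and of $F(x)$ as the set of outcomes which a later decision $z$ can still achieve. A large set $F(x)$ then expresses flexibility, compare \cite{HamLoe}.

Let $C=\{y\in\R^q\mid c_i^Ty\ge 0,\ i\in[r]\}$ be a polyhedral convex cone and put $F_C(x):=F(x)+C$. With $\supseteq$ in the role of ``less than or equal to'', we study the problem
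\begin{equation}\label{eq:p}\tag{P}
 \min F_C(x)\;\text{ s.t. }\;x\in\R^n .
\end{equation}
A piece $F_j$ is called \emph{$C$-convex} if all the polynomials $c_i^Tf_j$ are convex on $\R^n\times\R^{n'}$. One affine piece gives a polyhedral convex set optimization problem. Several affine pieces give exactly the mappings whose graph $\gr F$ is a finite union of polyhedra. One piece of degree two gives the set-valued counterpart of a possibly nonconvex quadratic program.

For a mapping $H:\R^n\rightrightarrows\R^q$ we say that $x'$ \emph{dominates} $x$ if $H(x')\supseteq H(x)$. The set of all such $x'$ is denoted by $U(x)$. A point $\bar x\in\dom H:=\{x\mid H(x)\ne\emptyset\}$ is a \emph{minimizer} if no value of $H$ properly contains $H(\bar x)$. The mapping has the \emph{domination property} if every point of its domain is dominated by a minimizer. For \eqref{eq:p} these terms refer to $H=F_C$. The problem is \emph{feasible} if $\dom F\neq\emptyset$. Following the complete lattice approach \cite{HeyLoe11,HHLRS}, we call a nonempty set $S$ of minimizers a \emph{solution} if
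$$ \bigcup_{x\in S}F_C(x)=\PP,\qquad\text{where}\quad \PP:=\bigcup_{x\in\R^n}F_C(x)$$
is the \emph{upper image}. A feasible problem with the domination property has a solution. A set $Y\subseteq\R^q$ is \emph{$C$-bounded} if $Y\subseteq L+C$ for a polytope $L$, and \eqref{eq:p} is \emph{bounded} if $\PP$ is $C$-bounded.

Existence of solutions is well understood for one affine piece. L\"ohne and Schrage \cite{LoeSch13} settled the bounded case. L\"ohne \cite[Proposition 3.2 and Theorem 3.3]{Loe23} showed that a feasible problem has a solution as soon as it has one minimizer, and that this happens exactly when $0$ is a minimizer of the homogeneous problem. His solutions consist of finitely many points and directions; by the results just quoted, they exist if and only if solutions in the above sense exist. The criterion was reformulated by means of the natural ordering cone in \cite{LoeCone} and turned into an algorithm in \cite{LoeAlg}. The proof in \cite{Loe23} rests on a linear program with one summand for each inequality describing $\gr F_C$. No such program is available if the graph is curved or nonconvex. General existence theorems, such as the one in \cite{HeyLoe11}, assume compactness instead.

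In scalar optimization, compactness can be avoided well beyond linear programming. A polynomial which is bounded below on a nonempty polyhedron attains its infimum if it is quadratic (Frank and Wolfe \cite{FraWol}), cubic (Andronov, Belousov and Shironin \cite{ABS}, see also \cite{Kla}) or convex (Belousov, see \cite{BelKla}). For polynomial vector optimization, existence is known under conditions on the behavior at infinity, see e.g.\ \cite{KimPhaTuy}. Set optimization adds a further difficulty: a point dominating $x$ must retain infinitely many outcomes at once, each with its own $z$.

In this article we show that all three scalar theorems extend to set optimization. If every piece has degree at most three or is $C$-convex, then a bounded problem has the domination property (Theorem~\ref{thm:bounded} and Corollary~\ref{cor:bounded}). Theorem~\ref{thm:main} replaces boundedness by homogeneous conditions on the individual pieces. In general these conditions are only sufficient. For one $C$-convex piece with $C$-bounded values we also prove necessity, which extends L\"ohne's characterization to convex polynomials of any degree (Theorem~\ref{thm:convex}). Finally, for finitely many affine pieces we show that solvability under all additional linear constraints is decided on rays (Theorem~\ref{thm:ray}).

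We write $\norm{\cdot}$ for the Euclidean norm and $0^+P$ for the recession cone of $P$. Standard facts on polyhedra can be found in \cite{Roc}. We frequently use \emph{Hoffman's bound} \cite{Hof}: for every matrix $A$ there is a constant $\kappa$ such that, whenever the system $Av\ge b$ is solvable, every point $v$ has distance at most $\kappa\norm{(b-Av)^+}$ from its solution set.

\section{The bounded case}

In this section we treat pieces of degree at most three. We show that a decision which is far from the origin can be moved closer to it without losing any outcome. Stepping back along an asymptotic direction is a classical device in scalar optimization \cite{BluOet,AusTeb,BerTse}, and we borrow the following term from \cite{BerTse}.

A mapping $H:\R^n\rightrightarrows\R^q$ is called \emph{retractive} if its graph is closed and if, for every sequence with $\norm{x^k}\to\infty$ and $x^k/\norm{x^k}\to d$, we have
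\begin{equation}\label{eq:retr}
 H(x^k-d)\supseteq H(x^k)\quad\text{for all sufficiently large }k.
\end{equation}
Clearly, a finite union of retractive mappings is retractive.

\begin{prop}\label{prop:ball}
If $H$ is retractive, then there is a closed ball $B\subseteq\R^n$ such that every $x\in\dom H$ is dominated by a minimizer which lies in $B$.
\end{prop}
\begin{proof}
The set $U(x)=\bigcap_{y\in H(x)}\{x'\mid y\in H(x')\}$ is closed and contains $x$. Let $\pi(x)$ be an element of least norm in it. Assume that $\pi$ is unbounded on $\dom H$. Then there are values $x^k$ of $\pi$ with $\norm{x^k}\to\infty$ and $x^k/\norm{x^k}\to d$. For large $k$ the point $x^k-d$ dominates $x^k$, and
$$\norm{x^k-d}^2=\norm{x^k}^2-2d^Tx^k+1<\norm{x^k}^2.$$
This contradicts the choice of $\pi$. Hence all values of $\pi$ lie in a closed ball $B$.

Let $x^0\in\dom H$ and let $\KK\subseteq U(x^0)$ be a nonempty chain with respect to domination. The sets $U(x)\cap B$, $x\in\KK$, are nonempty, compact and nested. A common point of them dominates all elements of $\KK$. By Zorn's lemma, $U(x^0)$ contains a minimizer $\bar x$. The point $\pi(\bar x)\in B$ has the same value as $\bar x$, so it is a minimizer dominating $x^0$.
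\end{proof}

\begin{prop}\label{prop:poly}
Let $P$ be a polyhedron and let $v^k\in P$, $\tau_k\to\infty$ and $v^k/\tau_k\to u$. Then $u\in0^+P$, and we can write
$$ v^k=\tilde v^k+s_ku\quad\text{with}\quad \tilde v^k\in P,\quad s_k\to\infty,\quad \tilde v^k/s_k\to0 .$$
In particular, $v^k-u\in P$ for all sufficiently large $k$.
\end{prop}
\begin{proof}
Let $P$ be given by inequalities $a_i^Tv\ge b_i$. Dividing by $\tau_k$ and passing to the limit gives $a_i^Tu\ge0$. Let $s_k$ be the minimum of $\tau_k$ and of the numbers $(a_i^Tv^k-b_i)/a_i^Tu$ with $a_i^Tu>0$. Then $\tilde v^k:=v^k-s_ku\in P$ and $s_k/\tau_k\to1$, which implies $\tilde v^k/s_k\to0$. For $s_k\ge1$ we have $v^k-u=\tilde v^k+(s_k-1)u\in P$.
\end{proof}

For $X\subseteq\R^n$, let $H|_X$ be the mapping which agrees with $H$ on $X$ and has empty values elsewhere. If $H$ is retractive and $X$ is a polyhedron, then $H|_X$ is retractive. This follows by applying Proposition~\ref{prop:poly} to those members of the sequence in \eqref{eq:retr} which belong to $X$.

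The next statement is the only place where the bound on the degree enters. It is essential that the values $p(v^k)$ are allowed to be unbounded and that the step $u$ does not depend on $p$.

\begin{prop}\label{prop:cubic}
In the situation of Proposition~\ref{prop:poly}, let $p$ be a polynomial of degree at most three which is bounded below on $P$. Then $p(v^k-u)\le p(v^k)$ for all sufficiently large $k$.
\end{prop}
\begin{proof}
Let $p\ge\mu$ on $P$. We expand
$$ p(v+tu)=p(v)+t\gamma(v)+t^2\beta(v)+t^3\alpha,$$
where $\alpha$ is a constant, $\beta$ is affine and $\gamma$ has degree at most two. This expression is at least $\mu$ for all $v\in P$ and $t\ge0$. Hence $\alpha\ge0$. With the notation of Proposition~\ref{prop:poly},
\begin{equation}\label{eq:diff}
 p(v^k)-p(v^k-u)=\gamma(\tilde v^k)+(2s_k-1)\beta(\tilde v^k)+(3s_k^2-3s_k+1)\alpha .
\end{equation}
The first two summands are $o(s_k^2)$. This proves the claim if $\alpha>0$.

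Let $\alpha=0$. Then $\beta\ge0$ on $P$. We show that there is a constant $\kappa$ with
\begin{equation}\label{eq:key}
 \gamma(v)\ge-\kappa\,\beta(v)\,(1+\norm v)\quad\text{for all }v\in P.
\end{equation}
The affine function $\beta$ attains its minimum $\beta_0\ge0$ over $P$ on a nonempty polyhedron $P_0\subseteq P$, and
\begin{equation}\label{eq:face}
 p(v)+t\gamma(v)+t^2\beta_0\ge\mu\quad\text{for all }v\in P_0,\ t\ge0 .
\end{equation}
If $\beta_0=0$, then \eqref{eq:face} yields $\gamma\ge0$ on $P_0$. If $\beta_0>0$, we insert $t=(1+\norm v)^{3/2}$. Since $p$ has degree at most three, we obtain $\gamma(v)\ge-\kappa_1(1+\norm v)^{3/2}$ on $P_0$ for some constant $\kappa_1$. Therefore the homogeneous quadratic part $\gamma_2$ of $\gamma$ is nonnegative on $0^+P_0$. Every $v\in P_0$ is the sum of a point $v'$ of a fixed polytope and a direction $e\in0^+P_0$, and
$$\gamma(v)=\gamma(v')+\nabla\gamma(v')^Te+\gamma_2(e)\ge\gamma(v')+\nabla\gamma(v')^Te.$$
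In both cases we conclude that, for some $\kappa_2\geq 0$,
\begin{equation}\label{eq:face2}
 \gamma(v)\ge-\kappa_2\,\beta_0\,(1+\norm v)\quad\text{for all }v\in P_0 .
\end{equation}
Now let $v\in P$. Hoffman's bound provides $v^0\in P_0$ with
$$\norm{v-v^0}\le\kappa_3(\beta(v)-\beta_0)\le\kappa_3\beta(v).$$
As $\beta$ is affine, this implies $1+\norm{v^0}\le\kappa_4(1+\norm v)$. As $\gamma$ has degree at most two, we further get $|\gamma(v)-\gamma(v^0)|\le\kappa_5\beta(v)(1+\norm v)$. None of these constants depends on $v$. Applying \eqref{eq:face2} to $v^0$ and using $\beta_0\le\beta(v)$, we arrive at \eqref{eq:key}.

By \eqref{eq:diff} and \eqref{eq:key},
$$ p(v^k)-p(v^k-u)\ge\beta(\tilde v^k)\bigl(2s_k-1-\kappa(1+\norm{\tilde v^k})\bigr).$$
Both factors are nonnegative for large $k$.
\end{proof}

In statements about a single piece we omit the index $j$ and put $p_i:=c_i^Tf$. Thus $y\in F_C(x)$ if and only if there is some $v=(x,z)\in P$ with $p_i(v)\le c_i^Ty$ for all $i\in[r]$.

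\begin{prop}\label{prop:piece}
Let $F$ consist of one piece of degree at most three and let \eqref{eq:p} be bounded. Then $F_C$ is retractive. Moreover, there is $\rho>0$ such that, for all $x$,
\begin{equation}\label{eq:rho}
 F_C(x)=\{f(x,z)\mid (x,z)\in P,\ \norm z\le\rho(1+\norm x)\}+C .
\end{equation}
\end{prop}
\begin{proof}
Every $p_i$ is bounded below on $P$. Call $(x,z)\in P$ \emph{reduced} if there is no $(x,z')\in P$ with $\norm{z'}<\norm z$ and $p_i(x,z')\le p_i(x,z)$ for all $i$. A nonempty closed set has an element of least norm. Hence every $y\in F_C(x)$ lies in $f(x,z)+C$ for a reduced point $(x,z)$.

Assume that there are reduced points $(x^k,z^k)$ with $\norm{z^k}\ge k(1+\norm{x^k})$. Along a subsequence, $(x^k,z^k)/\norm{z^k}\to(0,w)$ with $\norm w=1$. By Propositions~\ref{prop:poly} and~\ref{prop:cubic}, for large $k$ we have $(x^k,z^k-w)\in P$ and $p_i(x^k,z^k-w)\le p_i(x^k,z^k)$ for all $i$. Since also $\norm{z^k-w}<\norm{z^k}$ for large $k$, this is a contradiction. Thus \eqref{eq:rho} holds for some $\rho$. The bound on $z$ in \eqref{eq:rho} implies that $\gr F_C$ is closed.

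Let $\norm{x^k}\to\infty$ and $x^k/\norm{x^k}\to d$, and assume that \eqref{eq:retr} fails. After passing to a subsequence, there are $y^k\in F_C(x^k)\setminus F_C(x^k-d)$. By \eqref{eq:rho}, we have $y^k\in f(x^k,z^k)+C$ with $(x^k,z^k)\in P$ and $\norm{z^k}\le\rho(1+\norm{x^k})$. Along a further subsequence, $(x^k,z^k)/\norm{x^k}\to(d,w)$. For large $k$, the same two propositions give $(x^k-d,z^k-w)\in P$ and
$$p_i(x^k-d,z^k-w)\le p_i(x^k,z^k)\le c_i^Ty^k\quad\text{for all }i\in[r].$$
This means that $y^k\in F_C(x^k-d)$, a contradiction.
\end{proof}

\begin{thm}\label{thm:bounded}
Let all pieces of $F$ have degree at most three and let \eqref{eq:p} be feasible and bounded. Then \eqref{eq:p} has the domination property, and it has a solution which is a bounded subset of $\R^n$. The upper image is the sum of a compact set and $C$.
\end{thm}
\begin{proof}
By Proposition~\ref{prop:piece}, $F_C$ is a finite union of retractive mappings. So Proposition~\ref{prop:ball} applies, and the minimizers in $B$ form a solution. The last claim follows from $\PP=\bigcup_{x\in B}F_C(x)$ and \eqref{eq:rho}.
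\end{proof}

For $q=1$, $C=\R_+$ and one piece, the theorem reduces to the results of \cite{FraWol} and \cite{ABS}. For single-valued $F$ it shows that a bounded cubic vector optimization problem over a polyhedron has an efficient point below each feasible point. If all pieces are affine, then $\conv\PP$ is the sum of a polytope with vertices in $\PP$ and the cone $C$. Choosing one minimizer for each vertex gives a finite solution in the sense of \cite{LoeSch13}, now without convexity of the graph.

We end this section by showing that neither the bound on the degree nor the polyhedrality of $C$ can be dropped.

\begin{ex}\label{ex:sharp}
The classical quartic $x_1^2+(1-x_1x_2)^2$ does not attain its infimum $0$ over $\R^2$. So the theorem fails for degree four, already for $q=1$.

Next, consider the closed convex cone $C:=\{y\in\R^3\mid y_1,y_3\ge0,\ y_1y_3\ge y_2^2\}$ and the mapping
$$ F(x):=\{(1,z,z^2)\mid 0\le z\le x\}.$$
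All values are contained in $C$, so the problem is bounded. The difference $(1,z,z^2)-(1,z',z'^2)$ belongs to $C$ only if $z=z'$. Hence $F_C(x)$ increases strictly with $x\ge0$, and there is no minimizer. The quadratic map used here is even convex with respect to $C$, because $(0,0,1)\in C$.
\end{ex}

\section{The general case}

For an unbounded problem, the mapping $F_C$ need not be retractive, even if solutions exist. We therefore use a weaker property. A mapping $H$ is called \emph{retractive on sections} if for every $\bar y\in\R^q$ there is a polyhedron $X\supseteq\{x\mid\bar y\in H(x)\}$ such that $H|_X$ is retractive.

\begin{prop}\label{prop:union}
If $H_1,\dots,H_m$ are retractive on sections, then their union $H$ has the domination property.
\end{prop}
\begin{proof}
By Zorn's lemma it suffices to show that every nonempty chain $\KK\subseteq\dom H$ has an upper bound. Choose an ultrafilter on $\KK$ which contains the nested nonempty sets $U(x)\cap\KK$, $x\in\KK$. By ``almost all $x$'' we mean all $x$ in some member of this ultrafilter. Put
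$$ Y_j:=\{y\mid y\in H_j(x)\text{ for almost all }x\},\qquad J:=\{j\in[m]\mid Y_j\ne\emptyset\}.$$
Let $x'\in\KK$ and $y\in H(x')$. Then $y\in H(x)$ for almost all $x$, and so $y\in Y_j$ for some $j$. It is therefore enough to find $x^*$ with $H(x^*)\supseteq Y_j$ for all $j\in J$.

For $j\in J$, pick $\bar y^j\in Y_j$ and a corresponding polyhedron $X_j$ for $H_j$. The polyhedron $X:=\bigcap_{j\in J}X_j$ contains almost all $x$, and the mapping $H':=\bigcup_{j\in J}H_j|_X$ is retractive. By Proposition~\ref{prop:ball}, there are a closed ball $B$ and a map $\pi:\KK\to B$ such that $H'(\pi(x))\supseteq H'(x)$ for all $x\in\KK$. Let $x^*$ be the limit of $\pi$ along the ultrafilter. If $y\in Y_j$, then $(\pi(x),y)\in\gr H'$ for almost all $x$. Since this graph is closed, we get $y\in H'(x^*)\subseteq H(x^*)$.
\end{proof}

We now give two conditions under which a single piece is retractive on sections. Let $E$ be a mapping whose graph is a nonempty polyhedron, and let $G$ be its \emph{recession mapping}, defined by $\gr G=0^+\gr E$. The \emph{natural ordering cone} \cite{LoeCone} of $E$ is the polyhedral cone
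$$ K(E):=\{y\in\R^q\mid \exists d\in\R^n:\ y\in G(d),\ 0\in G(d)\}.$$
The relation $0\in G(d)$ is equivalent to $G(d)\supseteq G(0)$. So L\"ohne's criterion, that $0$ is a minimizer of $G$, can be written as $K(E)=G(0)$. Our first condition on a piece $F$ asks for a suitable polyhedral convex lower bound.
\begin{itemize}
\item[(A)] The piece has degree at most three, and there is a mapping $E$ as above such that $F(x)+K(E)\subseteq F_C(x)\subseteq E(x)$ for all $x$.
\end{itemize}
The first inclusion holds in particular if $K(E)\subseteq C$.

\begin{prop}\label{prop:A}
If a piece $F$ satisfies \textup{(A)}, then $F_C$ is retractive on sections.
\end{prop}
\begin{proof}
Given $\bar y$, the polyhedron $X:=\{x\mid\bar y\in E(x)\}$ contains all $x$ with $\bar y\in F_C(x)$. We may assume that $X\ne\emptyset$. The set $\bigcup_{x\in X}E(x)$ is a projection of the polyhedron $\{(x,y)\mid y\in E(x),\ \bar y\in E(x)\}$. Hence it is a polyhedron with recession cone $K(E)$. It follows that the piece $F|_X$ defines a bounded problem with respect to the polyhedral cone $C':=C+K(E)$. By (A) we have $F_{C'}=F_C$, and the claim follows from Proposition~\ref{prop:piece}.
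\end{proof}

The second condition relies on the following well-known structure of convex polynomials, compare \cite{BelKla}. We include the short proof.

\begin{prop}\label{prop:struct}
Every convex polynomial can be written as $p(v)=\ell^Tv+g(Qv)$, where $Q$ is an orthogonal projection, $g$ is a polynomial, and $g(Qv)-\lambda\norm{Qv}$ is bounded below for every $\lambda>0$.
\end{prop}
\begin{proof}
Put $\ell:=\nabla p(0)$ and $g(v):=p(v)-\ell^Tv$. Then $g$ is convex and has its minimum at $0$. Let $N$ be the set of those $u$ for which $g$ is constant on $\R u$. This is a linear subspace, and $g$ is constant on every translate of $N$, see \cite[Section 8]{Roc}. Let $Q$ be the orthogonal projection onto $N^\perp$. Then $g(v)=g(Qv)$.

If the last claim fails, there are $v^k\in N^\perp$ with $\norm{v^k}\to\infty$, $v^k/\norm{v^k}\to u$ and $g(v^k)\le g(0)+\lambda\norm{v^k}$. By convexity, $g(tu)\le g(0)+\lambda t$ for all $t\ge0$. The polynomial $t\mapsto g(tu)$ is also bounded below on $\R$, so it is constant. This contradicts $u\in N^\perp\setminus\{0\}$.
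\end{proof}

For a $C$-convex piece we write $p_i(v)=\ell_i^Tv+g_i(Q_iv)$ in this way. If $p_i$ is quadratic, then the kernel of $Q_i$ is the kernel of the Hessian. For $i\in[r]$ we consider the homogeneous linear program
\begin{equation}\label{eq:lp}\tag{LP$_i$}
 \min\ \ell_i^T(d,w)\quad\text{s.t.}\quad
 \left\{\begin{array}{l}
 (d,w)\in0^+P,\quad Q_i(d,w)=0,\\[2pt]
 (d,w')\in0^+P,\\[2pt]
 Q_h(d,w')=0,\quad \ell_h^T(d,w')\le0,\quad h\in[r],
 \end{array}\right.
\end{equation}
with variables $(d,w,w')\in\R^n\times\R^{n'}\times\R^{n'}$. The constraints on $(d,w')$ ensure that no outcome is lost when $x$ moves in the direction $d$.
\begin{itemize}
\item[(B)] The piece is $C$-convex, $P\neq\emptyset$, and \eqref{eq:lp} is bounded for every $i\in[r]$.
\end{itemize}

\begin{prop}\label{prop:B}
If a piece $F$ satisfies \textup{(B)}, then $F_C$ is retractive on sections.
\end{prop}
\begin{proof}
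Put $T_iv:=(Q_iv,\ell_i^Tv)$ and $Tv:=(T_1v,\dots,T_rv)$. Then $p_i(v)$ is a polynomial function of $T_iv$. Let $v=(x,z)$ and $v'=(x,z')$ be points of $P$ with the same first component. We apply Hoffman's bound to the point $(x,z,z')$ and the feasible cone of \eqref{eq:lp}. The inequalities describing $0^+P$ are violated by at most a constant amount, and by (B) the objective function is nonnegative on the cone. This yields a constant $\kappa>0$, independent of $v$, $v'$ and $i$, such that
\begin{equation}\label{eq:pen}
 \ell_i^Tv+\kappa\norm{Q_iv}+\kappa\sum_{h\in[r]}\bigl(\norm{Q_hv'}+(\ell_h^Tv')^+\bigr)\ge-\kappa .
\end{equation}

\emph{Step 1: Choice of $X$.} Given $\bar y$, we claim that $T$ is bounded on the set
$$V:=\{v\in P\mid p_i(v)\le c_i^T\bar y,\ i\in[r]\}.$$
Fix $\lambda>2\kappa r$ and put $\sigma(v):=\sum_h\norm{Q_hv}$. By Proposition~\ref{prop:struct}, all the functions $\ell_i^Tv+\lambda\norm{Q_iv}$ are bounded above on $V$. In particular, so are the $\ell_i^Tv$. Now \eqref{eq:pen} with $v'=v$ shows that $\ell_i^Tv+2\kappa\sigma(v)$ is bounded below on $V$. Subtracting and summing over $i$, we see that $(\lambda-2\kappa r)\sigma$ is bounded above on $V$. So $\sigma$ is bounded on $V$, and consequently the $\ell_i^Tv$ are bounded as well. This proves the claim.

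Let $L$ be a polytope containing $T(V)$. The polyhedron
$$ X:=\{x\mid\exists\bar z:\ (x,\bar z)\in P,\ T(x,\bar z)\in L\}$$
contains all $x$ with $\bar y\in F_C(x)$. For $x\in X$ we fix such a point $\bar v(x)=(x,\bar z)$. Put $P_X:=\{(x,z)\in P\mid x\in X\}$. By \eqref{eq:pen} with $v'=\bar v(x)$, the function $\ell_i^Tv+\kappa\norm{Q_iv}$ is bounded below on $P_X$. Proposition~\ref{prop:struct} with $\lambda=\kappa+1$ then shows that $p_i(v)-\norm{Q_iv}$ is bounded below on $P_X$. Therefore
\begin{equation}\label{eq:T}
 T_i\text{ is bounded on every subset of $P_X$ on which $p_i$ is bounded above.}
\end{equation}

\emph{Step 2: Only bounded values of $T$ are needed.} We claim that there is a number $M$ such that, for every $v=(x,z)\in P_X$, there exists $v'=(x,z')\in P_X$ with $\norm{Tv'}\le M$ and $p_i(v')\le p_i(v)$ for all $i$.

Otherwise, let $v^k=(x^k,z^k)$ violate the claim for $M=k$. After passing to a subsequence, $p_i(v^k)$ is bounded above for $i$ in some set $I$ and tends to $+\infty$ for $i\notin I$. Consider the following system in $z'$:
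$$ (x^k,z')\in P,\qquad T_i(x^k,z')=T_iv^k,\quad i\in I .$$
It is solved by $z^k$, and its coefficient matrix does not depend on $k$. By \eqref{eq:T}, the second component of $\bar v(x^k)$ violates it by a bounded amount. Hoffman's bound gives solutions $\hat v^k=(x^k,\hat z^k)$ at bounded distance from $\bar v(x^k)$. So $T\hat v^k$ is bounded, and hence all $p_i(\hat v^k)$ are bounded. For $i\in I$ we have $p_i(\hat v^k)=p_i(v^k)$. Thus $v'=\hat v^k$ has the required properties for large $k$, a contradiction.

\emph{Step 3: Retraction.} Let $L'$ be a polytope containing the ball of radius $M$ about the origin, and consider the polyhedron
$$W:=\{(x,Tv)\mid v=(x,z)\in P_X,\ Tv\in L'\}.$$
Write $p_i(v)=\varphi_i(Tv)$ with polynomials $\varphi_i$. By Step 2,
$$ F_C|_X(x)=\{y\mid\exists t:\ (x,t)\in W,\ \varphi_i(t)\le c_i^Ty,\ i\in[r]\}.$$
This mapping has a closed graph, because $t$ ranges in the compact set $L'$. Assume that \eqref{eq:retr} fails for it. Along a subsequence there are $y^k\in F_C|_X(x^k)\setminus F_C|_X(x^k-d)$ with corresponding points $(x^k,t^k)\in W$. We have $(x^k,t^k)/\norm{x^k}\to(d,0)$. Proposition~\ref{prop:poly} gives $(x^k-d,t^k)\in W$ for large $k$. Hence $y^k\in F_C|_X(x^k-d)$, a contradiction.
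\end{proof}

Propositions~\ref{prop:union}, \ref{prop:A} and~\ref{prop:B} together give our general existence result.

\begin{thm}\label{thm:main}
Let \eqref{eq:p} be feasible and let every piece of $F$ satisfy \textup{(A)} or \textup{(B)}. Then \eqref{eq:p} has the domination property. In particular, it has a solution.
\end{thm}

\begin{cor}\label{cor:bounded}
Let every piece of $F$ have degree at most three or be $C$-convex. If \eqref{eq:p} is feasible and bounded, then it has the domination property and hence a solution.
\end{cor}
\begin{proof}
Empty pieces can be discarded. Let $\PP\subseteq L+C$ for a polytope $L$. A piece of degree at most three satisfies (A) with the constant mapping $E(x):=L+C$, for which $K(E)=C$. For a $C$-convex piece, let $v\in P$ and $u\in0^+P$ with $Q_iu=0$. Then $p_i(v+tu)=p_i(v)+t\ell_i^Tu$ is bounded below for $t\ge0$. Hence $\ell_i^Tu\ge0$, which implies (B).
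\end{proof}

\begin{cor}\label{cor:union}
Let all pieces be affine. If each of the problems to minimize $F_j(x)+C$ has a solution, then \eqref{eq:p} has the domination property and hence a solution.
\end{cor}
\begin{proof}
Put $E(x):=F_j(x)+C$. By \cite[Proposition 3.2]{Loe23}, the existence of a minimizer of $E$ implies that $0$ is a minimizer of its recession mapping $G$, that is, $K(E)=G(0)$. This is the recession cone of every nonempty value of $E$. So (A) holds.
\end{proof}

For one convex piece with $C$-bounded values, condition (B) is also necessary.

\begin{thm}\label{thm:convex}
Let $F$ consist of one $C$-convex piece, let \eqref{eq:p} be feasible, and let each value $F(x)$ be $C$-bounded. Then the following statements are equivalent:
\begin{enumerate}[(i)]
\item \eqref{eq:p} has a minimizer.
\item \eqref{eq:p} has a solution.
\item \eqref{eq:p} has the domination property.
\item \eqref{eq:lp} is bounded for every $i\in[r]$.
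\end{enumerate}
\end{thm}
\begin{proof}
The implication (iv) $\Rightarrow$ (iii) follows from Theorem~\ref{thm:main}, and (iii) $\Rightarrow$ (ii) $\Rightarrow$ (i) is clear.

(i) $\Rightarrow$ (iv): Let $(d,w,w')$ be feasible for \eqref{eq:lp} with $\ell_i^T(d,w)<0$, and let $x\in\dom F$. For every $v=(x,z)\in P$ and $t\ge0$, the point $v+t(d,w')$ lies in $P$, and no $p_h$ is larger there than at $v$. Hence $F_C(x+td)\supseteq F_C(x)$. The point $v+t(d,w)$ lies in $P$ as well, and
$$c_i^Tf(v+t(d,w))=p_i(v)+t\,\ell_i^T(d,w)\to-\infty\qquad(t\to\infty).$$
Since $y\mapsto c_i^Ty$ is bounded below on $F_C(x)$, the inclusion is strict for large $t$. So $x$ is not a minimizer.
\end{proof}

The characterization in \cite{Loe23} is a particular case. Let $\gr F$ be a polyhedron and let $G$ be the recession mapping of $F_C$. Replacing $C$ by $G(0)$ leaves $F_C$ unchanged and makes the values $C$-bounded. Take $P=\gr F_C$ and $f(x,z)=z$. Then all $Q_i$ vanish, and (iv) states that $K(F_C)\subseteq G(0)$, that is, $0$ is a minimizer of $G$. For nonlinear pieces, however, the recession mapping does not contain enough information.

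\begin{ex}
Let $C=\R^2_+$ and $F(x)=\{(-z,z^2)\mid 0\le z\le x\}$. The graph of $F_C$ is closed and convex with recession cone $\R^3_+$. Hence the recession mapping has the constant value $C$ on its domain, and $0$ is one of its minimizers. But $(d,w,w')=(1,1,0)$ is feasible for (LP$_1$) with objective value $-1$. By Theorem~\ref{thm:convex}, the problem has no minimizer.
\end{ex}

\section{The piecewise affine case}

In this section all pieces are affine, so that $\gr F_C$ is a finite union of polyhedra. The condition in Corollary~\ref{cor:union} is not necessary, because different pieces interact. We now identify the obstruction to solvability.

A ray $\{a+td\mid t\ge0\}\subseteq\dom F$ is called \emph{improving} if for every $s\ge0$ we have
$$ F_C(a+td)\supsetneq F_C(a+sd)\quad\text{for all sufficiently large }t.$$
The values need not be monotone along such a ray, see Example~\ref{ex:ray}. In Step 3 of the following proof, an infinite chain is turned into a ray by Ramsey's theorem. This idea is used for linear arithmetic in \cite{BGLZ}. Step 1 serves to make the order relation closed, so that a straight ray is obtained.

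\begin{prop}\label{prop:ray}
Let all pieces be affine. If $x^0\in\dom F$ is not dominated by any minimizer, then $U(x^0)$ contains an improving ray.
\end{prop}
\begin{proof}
Put $H_j(x):=F_j(x)+C$. The graph of each $H_j$ is a polyhedron.

\emph{Step 1: Reduction to a closed relation.} Let
$$J(x):=\{j\in[m]\mid x\in\dom H_j\},\qquad \JJ(x):=\{J(x')\mid x'\in U(x)\}.$$
The finite set $\JJ(x)$ can only shrink when $x$ is replaced by a point dominating it. So there is $\hat x\in U(x^0)$ with $\JJ(x)=\JJ(\hat x)$ for all $x\in U(\hat x)$. Let $J$ be an inclusion-maximal member of $\JJ(\hat x)$, and put
$$ D:=\bigcap_{j\in J}\dom H_j,\qquad H(x):=\bigcup_{j\in J}H_j(x),\qquad Z:=D\cap U(\hat x).$$
By the maximality of $J$, we have $F_C=H$ on $Z$. Every point of $U(\hat x)$ is dominated by a point of $Z$. As $U(\hat x)$ contains no minimizer, every point of $Z$ is strictly dominated by another point of $Z$.

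We claim that
$$\Gamma:=\{(x,x')\in D\times D\mid H(x)\subseteq H(x')\}$$
is a finite union of polyhedra. Let $(x^k,\tilde x^k)\in\Gamma$ converge to $(x,\tilde x)$, and let $y\in H_j(x)$ with $j\in J$. The sets $H_j(x^k)$ are nonempty, so Hoffman's bound gives $y^k\in H_j(x^k)$ with $y^k\to y$. Then $y^k\in H(\tilde x^k)$, and $y\in H(\tilde x)$ follows since $\gr H$ is closed. Thus $\Gamma$ is closed. By Fourier--Motzkin elimination and complementation, $\Gamma$ is a finite union of nonempty sets, each given by finitely many strict and weak linear inequalities. Taking closures proves the claim.

\emph{Step 2: A chain without upper bound.} By Zorn's lemma, $Z$ contains a chain $\KK$ which has no upper bound in $Z$. The closed sets $Z\cap U(x)$, $x\in\KK$, have empty intersection. By the Lindel\"of property of $\R^n$, so do countably many of them. Hence there is a sequence $(x^k)_{k\geq 1}$ in $Z$ with $(x^k,x^l)\in\Gamma$ for $k<l$ which has no upper bound in $Z$. Every subsequence has the same two properties.

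\emph{Step 3: Construction of the ray.} By Ramsey's theorem we may assume that all pairs $(x^k,x^l)$ with $k<l$ lie in a single polyhedron
$$\Pi=\{(x,x')\mid \xi_i(x)+\eta_i(x')\ge b_i,\ i\in I\}\subseteq\Gamma,$$
where $\xi_i$ and $\eta_i$ are finitely many linear forms. We may also assume that each of these forms has a limit in $[-\infty,+\infty]$ along the sequence. Let $N$ be the common kernel of the forms with a finite limit, and write $x^k=a^k+d^k$ with $a^k\in N^\perp$ and $d^k\in N$. Then $a^k$ converges to some point $a$. Take $d:=d^k$ for a sufficiently large $k$. For every form $\zeta\in\{\xi_i,\eta_i\}$ we obtain
$$ \lim_{k\to\infty}\zeta(x^k)=\begin{cases}+\infty&\text{if }\zeta(d)>0,\\ \zeta(a)&\text{if }\zeta(d)=0,\\ -\infty&\text{if }\zeta(d)<0.\end{cases}$$
Letting $l\to\infty$ in $\xi_i(x^k)+\eta_i(x^l)\ge b_i$ shows that $\eta_i(d)\ge0$. If $\eta_i(d)=0$, it also shows that $\xi_i(x^k)+\eta_i(a)\ge b_i$ for all $k$. In this case either $\xi_i(d)>0$, or $\xi_i(d)=0$ and $\xi_i(a)+\eta_i(a)\ge b_i$. Consequently, there is $s_0$ such that, for every $k$ and every $s\ge s_0$,
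\begin{equation}\label{eq:pi}
 (x^k,a+td)\in\Pi\quad\text{and}\quad(a+sd,a+td)\in\Pi\quad\text{for all sufficiently large }t.
\end{equation}
The first relation for $k=1$ gives $a+td\in D$ and $F_C(a+td)\supseteq H(x^1)=F_C(x^1)$. After increasing $s_0$, we thus have $a+td\in Z$ for all $t\ge s_0$.

Fix $s\ge s_0$. By \eqref{eq:pi}, $F_C(a+td)\supseteq F_C(a+sd)$ for large $t$. If equality held for arbitrarily large $t$, then by \eqref{eq:pi} the point $a+sd\in Z$ would dominate every $x^k$. This is excluded by Step 2. So the ray starting at $a+s_0d$ with direction $d$ is improving, and it lies in $Z\subseteq U(x^0)$.
\end{proof}

For $X\subseteq\R^n$, let (P$_X$) denote problem \eqref{eq:p} with $F$ replaced by $F|_X$.

\begin{thm}\label{thm:ray}
Let $\gr F$ be a finite union of polyhedra. Then the following statements are equivalent:
\begin{enumerate}[(i)]
\item \textup{(P$_X$)} has the domination property for every finite union $X$ of polyhedra.
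\item \textup{(P$_X$)} has a solution for every polyhedron $X$ which meets $\dom F$.
\item \textup{(P$_X$)} has a solution for every ray $X\subseteq\dom F$.
\item There is no improving ray.
\end{enumerate}
\end{thm}
\begin{proof}
The implications (i) $\Rightarrow$ (ii) $\Rightarrow$ (iii) are clear.

(iii) $\Rightarrow$ (iv): If $X$ is an improving ray, then (P$_X$) has no minimizer.

(iv) $\Rightarrow$ (i): The graph of $F|_X$ is again a finite union of polyhedra, and an improving ray for $F|_X$ is an improving ray for $F$. So Proposition~\ref{prop:ray} applies.
\end{proof}

In contrast to Theorem~\ref{thm:convex}, the additional constraints cannot be left out of the statement.

\begin{ex}\label{ex:ray}
Let $n=q=1$, $C=\{0\}$ and $F(x):=[0,x]\cup\{2x\}$ for $x\ge1$, with empty values otherwise. A point $x'\ne x$ dominates $x\geq 1$ if and only if $x'\ge2x$. So $[1,\infty)$ is an improving ray, although no point can be improved locally. We now add a value at $x=0$. With $F(0):=\{-1\}$, the problem has a minimizer but no solution. With $F(0):=\R_+$, the set $\{0\}$ is a solution, while the ray is still improving.
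\end{ex}

The final example shows that Theorem~\ref{thm:ray} does not extend to nonconvex quadratic pieces.

\begin{ex}
Let $C=\R^3_+$ and $F(x):=\{(x_1,x_1x_2,-x_1x_2)\}$ for $x\in\R^2_+$. A point $x'\in\R^2_+$ dominates $x\in\R^2_+$ if and only if $x_1'x_2'=x_1x_2$ and $x_1'\le x_1$. Along a ray in $\R^2_+$ the coordinate $x_1$ does not decrease, so there is no improving ray. However, $(1,1,-1)\in\PP$ belongs to $F_C(x)$ only if $x_1x_2=1$, and no such point is a minimizer. Hence there is no solution.

In this example, for every $\bar y$ the union of all values of $F_C$ containing $\bar y$ is $C$-bounded. Thus the polyhedral lower bound in condition (A) cannot be replaced by this weaker boundedness property.
\end{ex}

\end{document}
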